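# Converting high dimensional partially linear varying coefficient errors-in-variables data into error-free regression data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether data from a partially linear varying coefficient errors-in-variables model can be turned into data from an ordinary Gaussian linear regression with the same coefficients. The measurement errors are Gaussian with known, well-conditioned covariance. The unobserved design is fixed and well conditioned, and no sparsity is assumed. If an explicit noise index of the design is bounded away from 1/2 from below, which allows the dimension $p$ to be proportional to the sample size $n$, a polynomial-time algorithm simulates the error-free profile least squares estimator plus white noise of variance $O(1/n)$. Its total variation error is exponentially small. For Gaussian model errors of known variance, a bounded coefficient vector and coefficient functions of Hölder order above 1/2, this gives the required conversion. When $p\le n^{1-\kappa}$, the variance may be unknown and the conversion is arbitrarily close in precision to the bias-corrected profile estimator. Conversely, 1/2 cannot be replaced by any number above 1. If $\liminf p/n>1$, no conversion that retains information of order $n$ on each coefficient is valid over typical fixed designs, even when only one coefficient is nonzero.

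**Keywords:** Comparison of experiments, False discovery rate, High dimensionality, Measurement error, Semiparametric models, Variable selection.

**AMS Classification:** 62B15, 62G05, 62J05

## 1. Introduction

Semiparametric regression is often applied to covariates that cannot be recorded exactly. A standard example is the partially linear varying coefficient errors-in-variables (PLVCE) model

$$Y_i=X_i^\top\beta+Z_i^\top\alpha(T_i)+\varepsilon_i,\qquad W_i=X_i+U_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $\beta\in\mathbb R^p$, the function $\alpha(\cdot)$ has a fixed number $q$ of components, and $U_i$ has known covariance $\Sigma_U$. Only $(Y_i,W_i,Z_i,T_i)$ is observed.

The theory of such models has been built one procedure at a time. You and Chen [25] corrected profile least squares, and [17, 26] corrected penalized least squares. Wang and Xue [24] let $p$ diverge and proved an oracle property when $p^5/n\to0$. They observed that even the degrees of freedom of the corrected procedure are hard to define. For sparse linear models with $p\gg n$, see [18, 2, 9] on estimation and [16] on inference. In each case a method for error-free data is modified, and its properties are proved again.

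This paper asks whether the correction can be made once, on the data. We look for a randomized map from the observations to a pair $(\tilde X,\tilde Y)$ that obeys

$$\tilde Y\mid\tilde X\sim\mathcal N(\tilde X\beta,I) \tag{1.2}$$

up to a small error in total variation. Every method for the Gaussian linear model could then be used unchanged, with its error probabilities preserved.

For random Gaussian covariates of known covariance, regression calibration provides such a map [7]; see also the invariance law of Li and Yin [15]. For an unknown design, asymptotic normality of finitely many contrasts is far too weak. Estimating the covariance of an estimator does not help much either. The estimate has Frobenius error of order $p/\sqrt n$, and that norm governs total variation.

We show that a conversion nevertheless exists for fixed designs with $p$ proportional to $n$, under the Gaussian and design conditions of Section 2 (Theorems 2.1 and 2.2). It gives variable selection with false discovery rate control, without sparsity or a lower bound on the signals. For $p\le n^{1-\kappa}$ it can be made essentially as precise as the bias-corrected profile estimator (Theorem 2.4). We also prove that the design condition is sharp up to a factor of two, and that sparsity cannot carry the conversion beyond $p/n=1$ (Theorem 2.5). To our knowledge, no earlier result reduces errors-in-variables regression with an unknown design of growing dimension to (1.2).

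The question belongs to Le Cam's comparison of experiments [13]; see [6] for regression and [5, 19] for computationally efficient reductions between other models. Several ingredients of our construction have precedents.

- Adding artificial measurement error goes back to [8], and splitting a Gaussian observation into independent copies is known as data fission [14].
- Lemma 5.1 is an adaptive matrix form of this splitting. It is close to the Gaussian conditioning of [4] and to adaptive composition in differential privacy [22].
- Polynomial approximation of an inverse covariance appears in [12]. Scalar functionals in growing dimension are treated in [11, 20].
- That sampling can be easier than learning is the theme of [1].

Section 2 states the results. Section 3 gives the algorithm, and Section 4 is a discussion. The proofs are in Section 5.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and TV for total variation distance. The order on symmetric matrices is $\preceq$. Positive constants $c,C$ may change from line to line.

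## 2. Methods and results

**2.1. Profiling and conversions.** The values $X_i,Z_i,T_i$ are nonrandom, or are conditioned on, and $T_i\in[0,1]$. Divide $[0,1]$ into $L=\lceil n/\log n\rceil$ equal intervals $I_l$. Let the columns of the $n\times N$ matrix $Q$ be an orthonormal basis for the orthogonal complement of the $qL$ vectors $(Z_{ik}1\{T_i\in I_l\})_{i\le n}$. Then $N/n\to1$.

Let $\mathbf X,\mathbf W,\mathbf U,\mathbf Y$ be the stacked arrays multiplied on the left by $Q^\top$. If there is no nonparametric part, take $Q=I$. Put

$$D=\mathbf X/\sqrt N,\qquad S=D^\top D,\qquad \hat\beta^\circ=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf Y .$$

Thus $\hat\beta^\circ$ is the profile least squares estimator that would be available without measurement error. Define the noise index

$$\chi=\Big(1+\sqrt{p/N}\Big)\Big[\frac1N\operatorname{tr}\{(\Sigma_US^{-1})^2\}\Big]^{1/2}. \tag{2.1}$$

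A *conversion* is a randomized map from the observations to a matrix $\tilde X$ with $p$ columns and a vector $\tilde Y$. It may not use $\mathbf X$, $\beta$ or $\alpha$. Its error is

$$\operatorname{err}=\mathrm E\,\mathrm{TV}\big\{\mathcal L(\tilde Y\mid\tilde X),\ \mathcal N(\tilde X\beta,I)\big\}.$$

**2.2. Main results.** We use the following conditions. The constants $C_0\ge1$ and $\eta\in(0,1/2)$ are known.

(C1) The $U_i$ are iid $\mathcal N(0,\Sigma_U)$ and independent of the $\varepsilon_i$. The eigenvalues of $\Sigma_U$ and of $S$ lie in $[1/C_0,C_0]$.

(C2) $\chi\le 1/2-\eta$.

(C3) The $\varepsilon_i$ are iid $\mathcal N(0,\sigma^2)$ with $1/C_0\le\sigma\le C_0$, and $\|\beta\|\le C_0$.

(C4) $\sum_i\|Z_i\|^2\le C_0n$, and $\|\alpha(t)-\alpha(t')\|\le C_0|t-t'|^r$ for a fixed $r\in(1/2,1]$.

Under (C1), condition (C2) holds whenever $p/n$ is below a positive constant. A singular $\Sigma_U$ can be accommodated by first adding noise to $W_i$. The first theorem needs no model for the response.

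**2.1. Theorem.** *(Simulation of the error-free estimator) Assume (C1) and (C2). There are constants $v_0,c,C$, depending only on $C_0$ and $\eta$, with the following property. Given $R>0$, $0\le\sigma_0\le R$ and $v\ge v_0$, a randomized algorithm computes $\tilde\beta$ from $(\mathbf W,\mathbf Y)$ in $O(n^3)$ arithmetic operations and Gaussian draws. Whenever $\|\mathbf Y\|\le R\sqrt N$,*

$$\mathrm{TV}\Big\{\mathcal L(\tilde\beta\mid\mathbf Y),\ \mathcal N\Big(\hat\beta^\circ,\frac{vR^2I-\sigma_0^2S^{-1}}{N}\Big)\Big\}\le Ce^{-cN}.$$

With $\sigma_0=0$, the output is $\hat\beta^\circ$ plus independent white noise. With $\sigma_0=\sigma$, the added noise complements the unknown sampling covariance of $\hat\beta^\circ$, although the algorithm never estimates $S$. This gives the next result.

**2.2. Theorem.** *(Conversion in proportional dimension) Assume (C1)–(C4), with $\sigma$ known. For a constant $v_1=v_1(C_0,\eta)$, the algorithm gives*

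$$\mathrm{TV}\{\mathcal L(\tilde\beta),\ \mathcal N(\beta,v_1I/N)\}\le\epsilon_n:=Ce^{-cN}+Cn^{1/2-r}(\log n)^r .$$

*The last term is absent if there is no nonparametric part. Consequently, for every chosen matrix $\tilde X$ with $\tilde X^\top\tilde X\preceq(N/v_1)I$, there is a conversion with that design and $\operatorname{err}\le\epsilon_n$.*

Any risk bound for a loss with values in $[0,1]$ therefore transfers from the Gaussian linear model, at an additional cost of $\epsilon_n$. Here are two examples.

**2.3. Corollary.** *(Variable selection) Under the conditions of Theorem 2.2, let $0<\pi<1$.*

*(i) The Benjamini–Hochberg procedure at level $\pi$, applied to the p-values $2\{1-\Phi(\sqrt{N/v_1}\,|\tilde\beta_j|)\}$, has false discovery rate at most $\pi+\epsilon_n$.*

*(ii) Let $t=\{2v_1\log(p/\pi)/N\}^{1/2}$. With probability at least $1-\pi-\epsilon_n$, the set $\{j:|\tilde\beta_j|>t\}$ contains no $j$ with $\beta_j=0$ and every $j$ with $|\beta_j|>2t$.*

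The constant $v_1$ may be large. In somewhat smaller dimension the loss can be removed. Put $\tau^2=\sigma^2+\beta^\top\Sigma_U\beta$ and

$$V=S^{-1}\{\tau^2(S+\Sigma_U)+\Sigma_U\beta\beta^\top\Sigma_U\}S^{-1}.$$

For Gaussian errors this is the fixed-design form of the sandwich covariance of the bias-corrected profile estimator [24, 25].

**2.4. Theorem.** *(Conversion with almost no loss) Assume (C1), (C3) and (C4), and let $p\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$. For every $\epsilon>0$ there is a polynomial-time conversion, not using $\sigma$, such that*

$$\operatorname{err}\to0,\qquad \Pr\{(\tilde X^\top\tilde X)^{-1}\preceq(1+\epsilon)V/n\}\to1,$$

*uniformly over the designs and parameters that satisfy these conditions.*

For the converse it is enough to consider the model without a nonparametric part. No computational restriction is imposed.

**2.5. Theorem.** *(Impossibility) Let $N=n$, $\sigma=1$ and $\Sigma_U=\varsigma^2I$, with $\varsigma>0$ fixed, and put $\lambda=1/(1+\varsigma^2)$. Let $\mathcal X_n$ be any sets of designs that contain a matrix of iid $\mathcal N(0,1)$ entries with probability tending to one. Fix any $0<c<C$.*

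*(i) If $p/n\to\gamma\in[\lambda^2,\infty)$, then every sequence of conversions with $\tilde X^\top\tilde X\succeq cnI$ satisfies*

$$\liminf_n\ \sup\{\operatorname{err}:\ \mathbf X\in\mathcal X_n,\ \|\beta\|\le1\}>0 .$$

*(ii) If $\liminf p/n>1$, then every sequence of conversions whose designs have all squared column norms in $[cn,Cn]$ satisfies*

$$\liminf_n\ \sup\{\operatorname{err}:\ \mathbf X\in\mathcal X_n,\ \|\beta\|\le1,\ \|\beta\|_0\le1\}>0 .$$

To compare the two directions, take a standard Gaussian design with $p/n\to\gamma\in(0,1)$. With probability tending to one, the eigenvalues of $S$ stay in a compact subset of $(0,\infty)$. The Marchenko–Pastur law gives

$$\chi\xrightarrow{P}\varsigma^2\sqrt\gamma\,(1+\sqrt\gamma)(1-\gamma)^{-3/2}.$$

At $\gamma=\lambda^2$ the limit equals $(1-\gamma)^{-1/2}$, which tends to 1 as $\varsigma\to\infty$. Hence Theorem 2.2 becomes false if the bound in (C2) is replaced by any number above 1.

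The formula also shows that every ratio $\gamma<1$ is covered by Theorem 2.2 when $\varsigma$ is small enough. By part (ii), no ratio above 1 is possible for any $\varsigma>0$, even with a single nonzero coefficient. So the sparse methods of [18, 2, 9] work in a range where no fixed-design conversion exists.

## 3. Issues in practical implementation

**3.1. Computational algorithm.** Change coordinates so that $\Sigma_U=I$. The eigenvalues of $S$ then lie in $[C_0^{-2},C_0^2]$, and $\chi$ is unchanged. The algorithm is gradient descent for the error-free problem, run with simulated products by $D$ and $D^\top$.

*Queries.* Let $A$ be an observed matrix with iid $\mathcal N(0,1)$ errors. Keep a state $(A,P)$, starting with $P=I$. A query vector $s$ is *admissible* if $s^\top P^{-1}s<1$. In that case draw a fresh standard normal vector $\xi'$, return

$$o=AP^{-1}s+(1-s^\top P^{-1}s)^{1/2}\xi',\quad\text{and update}\quad A\leftarrow A-os^\top,\quad P\leftarrow P-ss^\top. \tag{3.1}$$

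If a query is not admissible, the whole algorithm stops and returns zero.

Draw an $N\times p$ standard normal matrix $G$ and form $A_\pm=(\mathbf W\pm G)/\sqrt2$. These matrices are independent, with mean $\sqrt{N/2}\,D$ and standard normal errors. For $\ell>0$, let $[Db]_\ell$ be $\ell/\sqrt N$ times the answer of $A_+$ to the query $\sqrt2\,b/\ell$. Define $[D^\top e]_\ell$ in the same way from $A_-^\top$.

*Inputs.* The inputs are $y\in\mathbb R^N$, $u\in\mathbb R^p$, numbers $\sigma_0$ and $v$, and a function $\varphi(x)=k_1/x+k_2/x^2$ with $|k_1|,|k_2|\le1$. The inputs $u$ and $\varphi$ are needed only for Theorem 2.4. With the constants of Section 3.2 and $x=(1-z)/h$, define power series in $z$ by

$$\sum_t\varphi_tz^t=\varphi(x),\qquad \omega(z)=h^2(1+\mu x)\sum_{t\ge0}\nu_t^2z^{2t}+\frac{\sigma_0^2}{x},\qquad a(z)=\sum_ta_tz^t=\sqrt{v-\omega(z)}. \tag{3.2}$$

Step 1. Draw $\xi\sim\mathcal N(0,I_p)$ and set $b_m=0$.

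Step 2. For $t=m-1,\dots,0$, compute

$$e_t=y-[Db_{t+1}]_{\sqrt\mu\,\nu_t},\qquad b_t=b_{t+1}+h[D^\top e_t]_{\nu_t}+\varphi_tu+a_t\xi/\sqrt N. \tag{3.3}$$

Step 3. Return $b_0$.

The same vector $\xi$ enters every iteration. After passing through the recursion, it supplies exactly the covariance that the other noise terms lack.

Each iteration costs $O(N^2)$ operations if $P^{-1}$ is updated by the Sherman–Morrison formula. The coefficients $a_t$ follow recursively from $a^2=v-\omega$.

**3.2. Tuning parameters selection.** We take

$$\mu=\frac{1/2-\eta}{1+\sqrt{p/N}},\quad h=\frac{\eta}{2C_0^2},\quad \rho=1-\frac{\eta h}{8C_0^2},\quad \nu_t=\frac{\rho^{-t}}{t+1},\quad m=\lceil c_0N\rceil ,$$

where $c_0$ is the small constant of Lemma 5.3. None of these depends on the unknown parameters. After conversion, a penalty can be tuned using the ordinary degrees of freedom of model (1.2).

## 4. Discussion

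Under (C1)–(C4) with known $\sigma$, inference on $\beta$ in the PLVCE model reduces to inference in a Gaussian linear model, at the price of a constant factor in variance. When $p\le n^{1-\kappa}$, the variance $\sigma^2$ may be unknown and the price relative to the corrected profile estimator is arbitrarily small.

The results have limitations. They use normality of the measurement errors and a known $\Sigma_U$. The output is randomized, the constants have not been optimized, and we report no simulations. For $p$ proportional to $n$ and unknown $\sigma$ we have Theorem 2.1, but not a conversion to (1.2). Theorem 2.5 concerns validity at each fixed design, so it does not exclude conversions that are valid only after averaging over a known covariate distribution. Finally, the best constant in (C2) lies between 1/2 and 1, and we have not determined it.

## 5. Proofs

We first give four lemmas. We repeatedly use the following consequence of Pinsker's inequality: if $V_1\succeq cI$, then

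$$\mathrm{TV}\{\mathcal N(m_1,V_1),\mathcal N(m_2,V_2)\}\le C(\|m_1-m_2\|+\|V_1-V_2\|_F). \tag{5.1}$$

We also use a bound for a matrix $G$ with $m$ columns and independent centered Gaussian rows. If row $j$ has covariance at most $s_j^2I$, then

$$\Pr\Big\{\|G\|>\Big(\sum_js_j^2\Big)^{1/2}+(\sqrt m+x)\max_js_j\Big\}\le e^{-x^2/2}. \tag{5.2}$$

When the covariances equal $s_j^2I$, the corresponding bound on $\mathrm E\|G\|$ is the Chevet–Gordon inequality [10, Proposition 10.1]. Jensen's inequality extends it to smaller covariances, and Gaussian concentration gives (5.2).

**5.1. Lemma.** *Let $A$ have mean $M$ and iid standard normal errors. Let queries $s_1,s_2,\dots$ be chosen using earlier answers and independent randomness. The first $k$ queries are admissible exactly when $\sum_{l\le k}s_ls_l^\top\prec I$. In that case the $k$th answer has conditional law $\mathcal N(Ms_k,I)$, given the queries up to $s_k$, the earlier answers and the randomness used to choose the queries.*

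*Proof.* The first assertion holds because, for $P\succ0$, we have $P-ss^\top\succ0$ if and only if $s^\top P^{-1}s<1$.

Let $M_i$ be the $i$th row of $M$, written as a column. We show by induction that, given the past, the rows of the current matrix $A$ are independent with laws $\mathcal N(PM_i,P)$. This is true at the start.

In (3.1), the entry $o_i$ has mean $M_i^\top s$ and variance 1, and its covariance with row $i$ is $s$. The updated row is therefore uncorrelated with $o_i$, and hence independent of it. Its mean is $(P-ss^\top)M_i$ and its covariance is $P-ss^\top$. This completes the induction. □

The same induction applies when queries to the two independent matrices $A_+$ and $A_-^\top$ are interleaved.

**5.2. Lemma.** *For a power series $f=\sum_tf_tz^t$, let $\|f\|_*^2=\sum_tf_t^2/\nu_t^2$. If $\sigma_0\le1$ and $v$ exceeds a constant, then the series in (3.2) satisfy $\|\varphi\|_*\le C$ and $\|a-\sqrt v\|_*\le C/\sqrt v$.*

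*Proof.* The Cauchy–Schwarz inequality gives $\sum_t|f_t|\rho^t\le C\|f\|_*$. Since $t+1\le(k+1)+(t-k+1)$, Young's convolution inequality then gives $\|fg\|_*\le C\|f\|_*\|g\|_*$.

The series $x=(1-z)/h$ and $1/x=h\sum_tz^t$ have finite norm, because $\rho<1$. Moreover,

$$\Big\|\sum_t\nu_t^2z^{2t}\Big\|_*^2=\sum_t\frac{(2t+1)^2}{(t+1)^4}<\infty .$$

Thus $\|\varphi\|_*+\|\omega\|_*\le C$. For large $v$, the binomial series for $\sqrt v\,(1-\omega/v)^{1/2}$ converges in this norm and gives the second bound. □

**5.3. Lemma.** *Let $\Sigma_U=I$, let the eigenvalues of $S$ lie in $[C_0^{-2},C_0^2]$, and assume (C2). There are positive constants $c_0,c_1,v_*$, depending only on $C_0$ and $\eta$, with the following property. For nonrandom inputs with $\|y\|,\|u\|,\sigma_0\le c_1$ and $v\ge v_*$, the law of $b_0$ is within $Ce^{-cN}$ in total variation of*

$$\mathcal N\big(S^{-1}D^\top y+\varphi(S)u,\ (vI-\sigma_0^2S^{-1})/N\big).$$

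*Proof.* Consider the ideal recursion, in which the two brackets in (3.3) are replaced by

$$Db_{t+1}+\sqrt\mu\,\nu_tg_t/\sqrt N\qquad\text{and}\qquad D^\top e_t+\nu_tg_t'/\sqrt N,$$

with independent standard normal vectors $g_t,g_t'$. By Lemma 5.1, the actual and ideal recursions have the same law until the first inadmissible query. Let $\mathsf B$ and $\mathsf E$ be the ideal matrices with columns $b_{t+1}/\nu_t$ and $e_t/\nu_t$, for $0\le t<m$. All queries are admissible if

$$\|\mathsf B\|^2<\mu/2,\qquad\|\mathsf E\|^2<1/2. \tag{5.3}$$

It is therefore enough to find the ideal law of $b_0$ and to bound the ideal probability that (5.3) fails.

*The ideal law.* Put $\Delta=I-hS$ and $\iota_t=hD^\top y+\varphi_tu+a_t\xi/\sqrt N$. Then

$$b_t=\Delta b_{t+1}+\iota_t+h\nu_t(g_t'-\sqrt\mu\,D^\top g_t)/\sqrt N. \tag{5.4}$$

Hence $b_0$ is Gaussian, with mean $\sum_{t<m}\Delta^t(hD^\top y+\varphi_tu)$ and

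$$N\operatorname{Cov}(b_0)=\Big(\sum_{t<m}a_t\Delta^t\Big)^2+h^2(I+\mu S)\sum_{t<m}\nu_t^2\Delta^{2t}.$$

We have $\|\Delta\|\le1-hC_0^{-2}<\rho$. By Lemma 5.2, extending the sums to infinity changes both expressions by at most $Ce^{-cm}$ in norm. By (3.2), the extended expressions are $S^{-1}D^\top y+\varphi(S)u$ and $vI-\sigma_0^2S^{-1}$. The latter is at least $I$ for large $v$. So (5.1) bounds the distance between the ideal law and the stated law by $C\sqrt Ne^{-cm}$.

*Admissibility.* Work in singular vector coordinates for $D$, completing the left singular vectors to a basis of $\mathbb R^N$. Let $x_1,\dots,x_p$ be the eigenvalues of $S$, and put $\delta_j=1-hx_j$. On sequences indexed by $0\le t<m$, define

$$(\mathsf Hf)_t=\frac{\nu_{t+1}}{\nu_t}f_{t+1}\quad(f_m=0),\qquad K_j=hx_j(I-\delta_j\mathsf H)^{-1}\mathsf H .$$

Since $\|\mathsf H\|\le1/\rho$, we have $\|K_j\|\le hx_j/(\rho-\delta_j)\le1+\eta/2$.

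Also $I-K_j=(I-\mathsf H)(I-\delta_j\mathsf H)^{-1}$. Von Neumann's inequality [23] states that the norm of a rational function of a contraction, with no poles on the closed unit disc, is at most its maximum modulus on that disc. The function $(1-z)/(1-\delta_jz)$ maps $|z|\le1/\rho$ onto the disc whose real diameter has endpoints $(\rho-1)/(\rho-\delta_j)$ and $(\rho+1)/(\rho+\delta_j)$. Both have modulus at most $1+\eta/2$. Thus $\|I-K_j\|\le1+\eta/2$.

By linearity, each of $\mathsf B$ and $\mathsf E$ is the sum of a part driven by the $g_t,g_t'$ and a part driven by $y,u,\xi$. Write $g_{(j)}$ and $g'_{(j)}$ for the sequences of $j$th coordinates. By (5.4), for $j\le p$, the $j$th rows of the first parts are

$$\frac{K_j\big(g'_{(j)}-\sqrt{\mu x_j}\,g_{(j)}\big)}{x_j\sqrt N}\qquad\text{and}\qquad-\frac{x_j^{-1/2}K_jg'_{(j)}+\sqrt\mu\,(I-K_j)g_{(j)}}{\sqrt N}.$$

The remaining rows of the first part of $\mathsf E$ are $-\sqrt{\mu/N}\,g_{(j)}$. Within each matrix the rows are independent.

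Put $\theta_k=N^{-1}\operatorname{tr}S^{-k}$. Condition (C2) gives $\theta_2\le\mu^2$, and then $\theta_1\le\mu\sqrt{p/N}$ by the Cauchy–Schwarz inequality. We may therefore apply (5.2) with $\max_js_j\le C/\sqrt N$ and with $\sum_js_j^2$ at most

$$(1+\eta/2)^2(\theta_2+\mu\theta_1)\le(1-\eta)\frac\mu2\qquad\text{and}\qquad(1+\eta/2)^2(\theta_1+\mu)\le\frac{1-\eta}2,$$

respectively. Take $x=\sqrt m$ and $c_0$ small. For large $N$, outside an event of probability $2e^{-m/2}$, the two first parts have squared norms at most $(1-\eta/2)\mu/2$ and $(1-\eta/2)/2$.

The operator $K_j$ ignores the entry with $t=0$. Hence the large coefficient $a_0$ does not enter the second parts. Their Frobenius norms are at most

$$C\Big\{\|y\|\Big(\sum_t\nu_t^{-2}\Big)^{1/2}+\|u\|\,\|\varphi\|_*+\|a-\sqrt v\|_*\frac{\|\xi\|}{\sqrt N}\Big\}.$$

Since $p\le N$, we have $\|\xi\|\le2\sqrt N$ except with probability $e^{-N/2}$. The bound is then $C(c_1+v_*^{-1/2})$. For small $c_1$ and large $v_*$ this proves (5.3), except with probability $Ce^{-cN}$. □

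The last lemma is used for Theorem 2.5. In it, $\tilde D=\tilde X/\sqrt n$, and $\mathrm E_0$ denotes expectation when $\beta=0$, including the average over the design.

**5.4. Lemma.** *In the setting of Theorem 2.5, let the design $\mathbf X$ and a unit vector $u$ be drawn at random, with $\mathrm E\|Du\|^2\le C$. Suppose that $\|\tilde Du\|\le C$ always. Suppose also that the average conversion error at $\beta=\theta u/\sqrt n$ is at most $\epsilon\in(0,1]$ for every $\theta\in[0,1]$. Then, for any vector $w=w(\mathbf X,u,\tilde X)$ and any $M\ge1$,*

$$\mathrm E_0\big[M\sin(w^\top\tilde Y/M)\,\mathbf Y^\top Du\big]=\mathrm E_0\big[e^{-\|w\|^2/(2M^2)}\,w^\top\tilde Du\big]+O(M\sqrt\epsilon).$$

*Proof.* Let $\psi=M\sin(w^\top\tilde Y/M)$, and let $\mathrm E_\theta$ refer to $\beta=\theta u/\sqrt n$. The likelihood ratio with respect to $\theta=0$ is $\exp(\theta\mathbf Y^\top Du-\theta^2\|Du\|^2/2)$. It equals $1+\theta\mathbf Y^\top Du$ up to $O(\theta^2)$ in $L^1$. Since $\mathrm E_0\psi=O(M\epsilon)$,

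$$\mathrm E_\theta\psi=\theta\,\mathrm E_0[\psi\,\mathbf Y^\top Du]+O(M\theta^2+M\epsilon).$$

Under (1.2), the conditional mean of $\psi$ would be

$$F(\theta)=Me^{-\|w\|^2/(2M^2)}\sin(\theta w^\top\tilde Du/M).$$

Here $|F(\theta)|\le CM\theta$ and $|F(\theta)-\theta F'(0)|\le CM\theta^3$. The laws at $\theta$ and at $0$ differ by $O(\theta)$ in total variation. Therefore

$$\mathrm E_\theta\psi=\mathrm E_\theta F(\theta)+O(M\epsilon)=\theta\,\mathrm E_0F'(0)+O(M\theta^2+M\epsilon).$$

Compare the two expressions at $\theta=\sqrt\epsilon$. □

**Proof of Theorem 2.1.** Condition on $\mathbf Y$, which is independent of $\mathbf U$. In coordinates with $\Sigma_U=I$, apply Lemma 5.3 with $u=0$, $v=v_*$ and $y=c_1\mathbf Y/(R\sqrt N)$, and with $c_1\sigma_0/R$ in place of $\sigma_0$. Multiply the output by $R/c_1$ and return to the original coordinates. The approximating Gaussian law has mean $\hat\beta^\circ$ and covariance

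$$(v_*c_1^{-2}R^2\Sigma_U^{-1}-\sigma_0^2S^{-1})/N .$$

Put $v_0=C_0v_*/c_1^2$, and add independent Gaussian noise with the known covariance $R^2(vI-v_*c_1^{-2}\Sigma_U^{-1})/N$. □

**Proof of Theorem 2.2 and Corollary 2.3.** Approximate $\alpha$ by a function that is constant on each $I_l$. By (C4), the nonparametric part contributes to $\mathbf Y$ a vector of norm at most $C\sqrt nL^{-r}$. Deleting this vector changes the law of $(\mathbf W,\mathbf Y)$ by at most $C\sqrt nL^{-r}$ in total variation.

After the deletion, $\hat\beta^\circ\sim\mathcal N(\beta,\sigma^2S^{-1}/N)$. For a constant $R\ge C_0$, we have $\|\mathbf Y\|\le R\sqrt N$ except with probability $e^{-cN}$. Theorem 2.1 with $\sigma_0=\sigma$ now gives the first claim, with $v_1=v_0R^2$. For the second claim, let $\tilde Y$ be $\tilde X\tilde\beta$ plus independent $\mathcal N(0,I-v_1\tilde X\tilde X^\top/N)$ noise.

Under $\mathcal N(\beta,v_1I/N)$, the p-values are independent and the null ones are uniform. The false discovery rate is then at most $\pi$ by [3]. Under the same law, $\max_j|\tilde\beta_j-\beta_j|>t$ has probability at most $pe^{-Nt^2/(2v_1)}=\pi$. Both bounds change by at most $\epsilon_n$ under the actual law. □

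**Proof of Theorem 2.4.** As above, we may delete the nonparametric part and take $\Sigma_U=I$. We may also assume that $\epsilon$ is small.

For a standard normal matrix $G$, the matrices $\mathbf W+tG$ and $\mathbf W-G/t$ are independent noisy copies of $\mathbf X$, with error variances $1+t^2$ and $1+t^{-2}$. Repeating this split gives one *principal* copy with variance $w=1+\epsilon$, and any fixed number of *auxiliary* copies with bounded variance. Since $p/N\to0$, condition (C2) holds for each copy when $N$ is large.

Let $\varphi(x)=k_1/x+k_2/x^2$ have bounded coefficients, and let $u$ be independent of a given auxiliary copy. By Lemma 5.3 and rescaling, this copy lets us compute

$$\varphi(S)u+\mathcal N(0,v_2R^2I/N)\qquad\text{whenever }\|u\|\le R, \tag{5.5}$$

up to an error $Ce^{-cN}$ in total variation. Here $v_2$ is a known constant.

*Step 1: pilot estimates.* Before any splitting, rotate the $N$ rows by an independent Haar orthogonal matrix, and condition on it. Reserve the first $N_0=\lfloor\epsilon N\rfloor$ rows, and mark them by the subscript 0. A random orthonormal frame can be written as $G(G^\top G)^{-1/2}$. Gaussian singular value bounds therefore show that the normalized Gram matrices of both parts are within $O_P(\sqrt{p/N})$ of $S$. The same holds for $\hat S=\mathbf W_0^\top\mathbf W_0/N_0-I$.

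Split $\mathbf W_0$ into two copies. Apply Theorem 2.1 with $\sigma_0=0$ to the first, and call the output $b$. Then $\|b-\beta\|=O_P(\sqrt{p/N})$. With the second copy $\mathbf W_0'=\mathbf X_0+\mathbf U_0'$, set

$$\hat\sigma^2=\frac{\mathbf Y_0^\top(\mathbf Y_0-\mathbf W_0'b)}{N_0-p}=\frac{\|\mathbf Y_0-\mathbf X_0\hat\beta_0^\circ\|^2-\mathbf Y_0^\top\mathbf X_0(b-\hat\beta_0^\circ)-\mathbf Y_0^\top\mathbf U_0'b}{N_0-p}.$$

The first term in the last numerator is $\sigma^2\chi^2_{N_0-p}$. The second is $O_P(\sqrt N)$ by Theorem 2.1, and the third is $O_P(\sqrt N)$ by independence. Hence $\hat\sigma^2=\sigma^2+O_P(N^{-1/2})$.

From now on we condition on the pilot. The symbols $N,S,D,\mathbf X,\mathbf Y$ refer to the remaining rows, and $\mathbf W=\mathbf X+\mathbf U$ is their principal copy. If any quantity below is undefined, which has probability $o(1)$, the output is arbitrary.

*Step 2: the corrected score.* Put

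$$d=\beta-b,\qquad \tau_b^2=\sigma^2+w\|b\|^2,\qquad \hat\tau^2=\hat\sigma^2+w\|b\|^2,\qquad k=\hat\tau^2+\epsilon .$$

The residual $\hat e=\mathbf Y-\mathbf Wb$ equals $\mathbf Xd+e$, where $e\sim\mathcal N(0,\tau_b^2I)$. Thus $\|\hat e\|^2/N=\tau_b^2+o_P(1)$, which is below $k$ with probability tending to one. With a fresh standard normal vector $g$, define

$$s=N^{-1}\big[\mathbf W^\top\hat e+Nwb+\{w(Nk-\|\hat e\|^2)\}^{1/2}g\big].$$

Gaussian regression gives $\mathbf U=-w\,eb^\top/\tau_b^2+\mathbf U^\perp$. Here $\mathbf U^\perp$ is independent of $e$, and its rows have covariance $wI-w^2bb^\top/\tau_b^2$. Given $e$, the vector $\sqrt N(s-Sd)$ is therefore Gaussian, with mean and covariance

$$D^\top e+wb\,\frac{N-e^\top\hat e/\tau_b^2}{\sqrt N}\qquad\text{and}\qquad wkI-\frac{\|\hat e\|^2}{N\tau_b^2}\,w^2bb^\top .$$

The covariance is within $o_P(1)$ in Frobenius norm of $wkI-w^2bb^\top$, which is at least $cI$.

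Let $e_\perp$ be the component of $e$ orthogonal to the columns of $D$. Since $p/N\to0$ and $\|d\|=o_P(1)$,

$$\frac{N-e^\top\hat e/\tau_b^2}{\sqrt N}=\frac{N-p-\|e_\perp\|^2/\tau_b^2}{\sqrt N}+o_P(1).$$

The leading term is independent of $D^\top e\sim\mathcal N(0,\tau_b^2S)$, and it converges in total variation to $\mathcal N(0,2)$. By (5.1), the law of $\sqrt N(s-Sd)$ is within $o_P(1)$ of

$$\mathcal N(0,\ \hat\tau^2S+wkI+w^2bb^\top).$$

Here replacing $\tau_b^2$ by $\hat\tau^2$ costs $C\sqrt p\,|\hat\sigma^2-\sigma^2|=o_P(1)$.

*Step 3: inversion.* We have $\|s\|=O_P(\sqrt{p/N})$. Apply (5.5) with $u=s$, $\varphi(x)=1/x$ and $R=N^{-\kappa/3}$, and add $b$. Put

$$\vartheta^2=v_2N^{-2\kappa/3},\qquad f(x)=\hat\tau^2/x+wk/x^2 .$$

The law of the result $\check\beta$ is within $o_P(1)$ of

$$\mathcal N\big(\beta,\ \{f(S)+w^2\hat S^{-1}bb^\top\hat S^{-1}+\vartheta^2I\}/N\big).$$

We have replaced $S$ by $\hat S$ in the rank one term, which changes that term by $o_P(1)$ in Frobenius norm.

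*Step 4: removing the unknown covariance.* Let $B=f(S)-f(\hat S)$. With probability tending to one, $\|B\|\le N^{-\kappa/3}$. Apply (5.5) with $\varphi=f$ and $R=N^{1/2-\kappa/3}$, and subtract the known vector $f(\hat S)u$. This computes $Bu+\vartheta g$, with $g$ standard normal, whenever $\|u\|\le R$.

Write $\{\epsilon-z-\vartheta^2/(1-z^2)\}^{1/2}=\sum_j\ell_jz^j$. For large $N$ this function is analytic and bounded on a fixed disc about zero. Fix an integer $J>3/\kappa$. Using a fresh $\xi\sim\mathcal N(0,I_p)$ and $J$ further auxiliary copies, compute

$$u_J=0,\qquad u_j=Bu_{j+1}+\vartheta g_j+\ell_j\xi,\qquad j=J-1,\dots,0 .$$

Each $\|u_j\|$ is $O_P(\sqrt p)=o_P(R)$, so these uses of (5.5) are valid with probability tending to one. The recursion makes $u_0$ centered Gaussian, with covariance

$$\Big(\sum_{j<J}\ell_jB^j\Big)^2+\vartheta^2\sum_{j<J}B^{2j}=\epsilon I-B+O(\|B\|^J).$$

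The remainder has Frobenius norm $O(\sqrt p/N)$. Also $u_0$ is independent of $\check\beta$ given the pilot. So the law of $\tilde\beta=\check\beta+u_0/\sqrt N$ is within $o_P(1)$ of $\mathcal N(\beta,\hat V/N)$, where

$$\hat V=f(\hat S)+w^2\hat S^{-1}bb^\top\hat S^{-1}+(\epsilon+\vartheta^2)I .$$

This matrix is a function of the pilot. The conversion $\tilde X=\sqrt N\,\hat V^{-1/2}$, $\tilde Y=\tilde X\tilde\beta$ therefore has $\operatorname{err}\to0$.

Finally, $\|\hat V-V\|\le C\epsilon+o_P(1)$, with $C$ not depending on $\epsilon$. Moreover $V\succeq cI$, and the number of remaining rows is $(1-\epsilon+o(1))n$. Replacing $\epsilon$ by a small multiple of itself completes the proof. □

**Proof of Theorem 2.5.** In each part, suppose that the supremum tends to zero along a subsequence. We use the inequality

$$|x-M\sin(x/M)|\le2|x|^{3/2}M^{-1/2}. \tag{5.6}$$

*Part (i).* By taking the least squares estimator in the output and adding Gaussian noise of known covariance, we may assume that $\tilde X=\sqrt{cn}\,I$.

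Let $u$ be uniform on the unit sphere. For $z\in[0,z_0]$, with $z_0$ a small constant, let the rows of $\mathbf X$ be iid $\mathcal N(0,I+z\lambda^{-1}uu^\top)$ given $u$. This is the spiked model of [21]. The rows of $\bar{\mathbf W}=\sqrt\lambda\,\mathbf W$ have covariance $\Gamma=I+zuu^\top$. Their likelihood ratio against $z=0$ is

$$\Lambda_{z,u}=(1+z)^{-n/2}\exp\Big\{\frac{z\|\bar{\mathbf W}u\|^2}{2(1+z)}\Big\}.$$

Let $\mathrm E_*$ denote expectation when $z=0$ and $\beta=0$. For a second pair $(z',u')$, put $\varrho=u^\top u'$. We have

$$\Gamma^{-1}+\Gamma'^{-1}-I=\Gamma^{-1}(I-zz'\varrho\,uu'^\top)\Gamma'^{-1}.$$

Gaussian integration then gives $\mathrm E_*[\Lambda_{z,u}\Lambda_{z',u'}]=(1-zz'\varrho^2)^{-n/2}$ and

$$\mathrm E_*[\Lambda_{z,u}\Lambda_{z',u'}\,u^\top\bar{\mathbf W}^\top\bar{\mathbf W}u']=n(1+z)(1+z')\,\varrho\,(1-zz'\varrho^2)^{-n/2-1}. \tag{5.7}$$

For independent $u,u'$, the variable $\sqrt p\,\varrho$ is uniformly sub-Gaussian and asymptotically standard normal. The first of these two formulas, applied to $\mathbf X$ itself, shows that the mixture law of $\mathbf X$ has a likelihood ratio bounded in $L^2$ when $z_0$ is small. Thus $\Pr(\mathbf X\in\mathcal X_n)\to1$ for each $z$, and Lemma 5.4 applies with $w=u$ and $\epsilon\to0$.

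Let $\zeta=\tilde Y\,1\{\|\tilde Y\|^2\le2p,\ \|\bar{\mathbf W}\|\le C'\sqrt n\}$. For large $C'$, the indicator tends to one in probability. Given the observations and $\tilde Y$, the vector $u$ has density proportional to $\exp(u^\top\Omega u)$ on the sphere, where $\Omega=z\bar{\mathbf W}^\top\bar{\mathbf W}/\{2(1+z)\}$. On the event in the indicator, $0\preceq\Omega\preceq(p/4)I$ if $z_0$ is small.

In an eigenbasis of $\Omega$, integration by parts on the sphere gives the conditional identity

$$\mathrm E\big[1-pu_j^2+2u_j^2(\Omega_{jj}-u^\top\Omega u)\big]=0 .$$

So the conditional mean of $u_j^2$ is at most $2/p$. The mixed second moments vanish by symmetry. Hence $\mathrm E_0(u^\top\zeta)^2\le4$.

We may replace $\tilde Y$ by $\zeta$ in Lemma 5.4 at a cost of $o(1)$. The fourth moment of $\mathbf Y^\top Du$ is bounded. By (5.6) and Hölder's inequality, letting $n\to\infty$ and then $M\to\infty$ gives

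$$\mathrm E_0[u^\top\zeta\ \mathbf Y^\top Du]\to\sqrt c .$$

Now $\mathrm E(\mathbf Xu\mid\mathbf W,u)=\mathbf Wu\,(\lambda+z)/(1+z)$. Define

$$H_z=\frac{\sqrt{p/n}}{1+z}\,\mathrm E_u[\Lambda_{z,u}uu^\top]\,\bar{\mathbf W}^\top\mathbf Y .$$

The last limit becomes $\mathrm E_*[\zeta^\top H_z]/\sqrt p\to\sqrt{c\lambda}/(\lambda+z)$. By (5.7),

$$\mathrm E_*[H_z^\top H_{z'}]=\mathrm E[p\varrho^2(1-zz'\varrho^2)^{-n/2-1}]\to(1-zz'/\gamma)^{-3/2}=\sum_kt_k(zz')^k,$$

where $0<t_k\le C\sqrt{k+1}\,\gamma^{-k}$. Since $\|\zeta\|^2\le2p$, the Cauchy–Schwarz inequality shows that, for any finitely many $z_i\in[0,z_0]$ and real $s_i$,

$$\Big(\sum_i\frac{s_i}{\lambda+z_i}\Big)^2\le C\sum_kt_k\Big(\sum_is_iz_i^k\Big)^2 .$$

By the Riesz representation theorem, $1/(\lambda+z)=\sum_k\ell_k\sqrt{t_k}\,z^k$ on $[0,z_0]$ for some square summable sequence $(\ell_k)$. Comparing Taylor coefficients gives

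$$\sum_k(\gamma/\lambda^2)^k/\sqrt{k+1}<\infty .$$

This contradicts $\gamma\ge\lambda^2$.

*Part (ii).* Let $\mathbf X$ have iid standard normal entries, and let $\Pi$ be the orthogonal projection onto its kernel. Let $w_j$, $d_j$ and $\tilde d_j$ be the $j$th columns of $\tilde D\Pi$, $D$ and $\tilde D$. Then

$$\sum_j(w_j^\top\tilde Y)d_j=D\Pi\tilde D^\top\tilde Y=0,\qquad\sum_jw_j^\top\tilde d_j=\sum_j\|w_j\|^2=\|\tilde D\Pi\|_F^2\le Cp. \tag{5.8}$$

Apply Lemma 5.4 with $u$ the $j$th coordinate vector and $w=w_j$, and average over $j$. Since $1-e^{-x^2/2}\le x$ for $x\ge0$, the right side is at least

$$p^{-1}\mathrm E_0\|\tilde D\Pi\|_F^2-C/M-o(1).$$

For the left side, couple $\tilde Y$ with a standard normal vector independent of $(\mathbf X,\tilde X)$, so that they agree with probability $1-o(1)$. The event that they differ contributes $o(1)$ for fixed $M$. On its complement, subtract the first identity in (5.8), and use (5.6) and Hölder's inequality. This bounds the contribution by

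$$CM^{-1/2}\Big(p^{-1}\sum_j\mathrm E_0\|w_j\|^2\Big)^{3/4}\le CM^{-1/2}.$$

As $M$ is arbitrary,

$$p^{-1}\mathrm E_0\|\tilde D\Pi\|_F^2\to0. \tag{5.9}$$

In words, the rows of $\tilde X$ must nearly lie in the row space of $\mathbf X$. We show that the data do not determine that space well enough.

When $\beta=0$, conditionally on $(\mathbf W,\tilde X)$ we have $\mathbf X=\lambda\mathbf W+\sqrt{1-\lambda}\,G$, with $G$ standard normal. Fix a unit vector $s\in\mathbb R^p$ determined by $(\mathbf W,\tilde X)$. Let $\mathbf X'$ be the restriction of $\mathbf X$ to $s^\perp$. It is conditionally independent of $\mathbf Xs$. The vector $s-\mathbf X'^\top(\mathbf X'\mathbf X'^\top)^{-1}\mathbf Xs$ lies in the kernel of $\mathbf X$, and its inner product with $s$ is 1. Hence

$$\|\Pi s\|^2\ge\{1+(\mathbf Xs)^\top(\mathbf X'\mathbf X'^\top)^{-1}\mathbf Xs\}^{-1}.$$

In any fixed orthonormal basis of $\mathbb R^n$, a diagonal entry of $(\mathbf X'\mathbf X'^\top)^{-1}$ is the reciprocal of the squared distance from one row of $\mathbf X'$ to the span of the others. Given the other rows, that squared distance is $1-\lambda$ times a noncentral $\chi^2_{p-n}$ variable. The entry therefore has conditional mean at most $1/\{(1-\lambda)(p-n-2)\}$. Jensen's inequality gives

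$$\mathrm E_0(\|\Pi s\|^2\mid\mathbf W,\tilde X)\ge\Big\{1+\frac{\|\mathbf W\|^2+n}{(1-\lambda)(p-n-2)}\Big\}^{-1}.$$

Because $\liminf p/n>1$, the right side exceeds a positive constant with probability tending to one. Apply this to the direction of each nonzero row of $\tilde D$, and use $\|\tilde D\|_F^2\ge cp$. It follows that $\liminf p^{-1}\mathrm E_0\|\tilde D\Pi\|_F^2>0$, which contradicts (5.9). □
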